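\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\HE}{\mathbb{H}}
\newcommand{\FE}{\mathbb{F}}
\newcommand{\Ind}[1]{\mathbf{1}\left\{#1\right\}}

\title{A Short Proof of Batch-Size Independent Regret Bounds\\ for Combinatorial Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study combinatorial multi-armed bandits with a nonlinear reward. Merlis and Mannor (2019) proved that if the reward is Gini-smooth, then the regret of their BC-UCB algorithm depends on the batch size $K$ only through the smoothness parameters and a factor of $\log^2K$. Their proof, like its later refinements, needs a concentration bound for the empirical variance, a change of variables followed by a case analysis, and a classification of the arms by how often they were sampled. We give a short proof that needs none of these. Besides the confidence intervals that define the algorithm, it uses one application of the mean value theorem and one integral. It recovers the theorem in full, with smaller constants and with a single logarithm of $K$, as in the later refinements.
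\end{abstract}

\section{Introduction}

In a multi-armed bandit problem, an agent repeatedly chooses between arms with unknown reward distributions. It is judged by its regret, the reward that it loses by not knowing these distributions. In the combinatorial version (CMAB), each action is a batch of at most $K$ out of $L$ arms. The agent sees a sample from every arm in the batch, and its reward is a known function of their means. A standard nonlinear example is probabilistic maximum coverage, where the arms are random sets and the reward is the expected size of their union.

An analysis that only uses the Lipschitz constant of the reward gives regret bounds that are linear in $K$. \citet{merlis2019} observed that a steep reward does little harm where the means are close to $0$ or $1$, because such means are estimated accurately. They captured this by Gini-weighted smoothness, and their main theorem replaces the factor $K$ by the squared smoothness parameter times $\log^2K$. The proof has three stages: bound the error in the parameters, convert it into an error in the reward, and sum these errors over time. Although the idea is simple, each stage has so far required a technical argument of its own.

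In this paper, we keep the algorithm and the three stages, and shorten each stage. First, we measure all errors from the \emph{empirical} mean $\hat p$. The empirical variance never exceeds $\hat p(1-\hat p)$, so we have no need to show that it concentrates. Second, we compare rewards along a straight segment, on which the Gini weight $x(1-x)$ is controlled by its concavity. Third, we express each gap as an integral over levels. At a fixed level, summing over time only requires the fact that at most $c$ positive integers are less than or equal to $c$. The only result from the bandit literature that enters the proof is the Empirical Bernstein inequality, on which the algorithm is built.

\section{Related Work}

The CMAB framework with an approximation oracle is due to \citet{chen2013}, and we treat optimism and oracle failures as they do. For linear rewards, \citet{kveton2015} and \citet{degenne2016} sum the gaps using a sequence of events, each saying that many of the selected arms have few samples. \citet{merlis2019} adapt this method, and then sum over the sorted gaps of each arm. \citet[Appendix E]{perrault2020} isolate a general theorem for errors of $\ell_2$ type, which they prove by peeling and a summation result of \citet{chen2013}. A different method is the reverse amortization of \citet{wang2017}, which gives up half of a gap $\Delta$ in order to ignore a contribution of $\Delta/2K$ from each arm. The clipping of \citet{simchowitz2019} plays a similar role in reinforcement learning. We borrow this idea, and it determines the lower limit of our integral.

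The closest work is that of \citet{liu2022}, who refined reverse amortization and reduced $\log^2K$ to $\log K$, together with its streamlined version in \citet[Appendix C]{liu2023}. The improved order of our bound is therefore known, and our contribution is the proof. These papers also handle probabilistically triggered arms, which we do not. However, three of their steps remain even without triggering. They compare the empirical variance to the true one. They pass from Gini-smoothness to a bound on reward differences by the change of variables and case analysis of Merlis and Mannor \citep[Lemma 3]{liu2022}. Finally, they split the regret between the two terms of the Bernstein bound, and design a piecewise regret allocation function for each term. In our proof, the first step disappears, the second becomes the mean value theorem, and the third becomes one integral that covers both terms.

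Two more ingredients are inherited. Applying Cauchy--Schwarz to the Gini-weighted gradient along a path is an idea of \citet{merlis2019}. The inequality $\hat V\le\hat p(1-\hat p)$ is classical, and appears in a footnote of their paper, where it serves to bound $\hat V$ by $1/4$. For Bernoulli samples it is an equality, which \citet{vial2022} use to define an index for cascading bandits.

\section{Preliminaries}

We use the model and notation of \citet{merlis2019}. There are $L$ arms and a set $\A\subset2^{[L]}$ of batches, where $[L]=\{1,\dots,L\}$. Every batch has at most $K$ arms, and every arm belongs to some batch. The reward is
\[
r(A;p)=\sum_{i=1}^M w_i\,r_i(A;p_i),\qquad w_i\ge0,\quad r_i\ge0,\quad p_i\in[0,1]^L .
\]
On round $t$, the agent selects $A_t\in\A$ and then sees $X_{ij}(t)\in[0,1]$ for all $i\in[M]$ and $j\in A_t$. The arrays $X(t)$ are i.i.d.\ with $\E[X_{ij}(t)]=p_{ij}$, and the entries of one array may be arbitrarily dependent. Let $N_j(t)$ count the rounds up to $t$ on which arm $j$ was selected, and let $\hat p_{ij}(t)$ and $\hat V_{ij}(t)$ be the empirical mean and variance of the corresponding samples, as defined in the next lemma.

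\begin{lemma}[Empirical Bernstein; \citealp{audibert2009}, Theorem 1]\label{lem:bernstein}
Let $Y_1,\dots,Y_n\in[0,1]$ be i.i.d.\ with mean $\mu$, and set $\bar Y=\frac1n\sum_kY_k$ and $V=\frac1n\sum_kY_k^2-\bar Y^2$. For every $x>0$, with probability at least $1-3e^{-x}$,
\[
|\bar Y-\mu|\le\sqrt{\frac{2Vx}{n}}+\frac{3x}{n}.
\]
\end{lemma}

The assumption on the functions $r_i$ is the following.

\begin{definition}[\citealp{merlis2019}]\label{def:gini}
A function $f:\A\times[0,1]^L\to\mathbb{R}$ is \emph{monotonic Gini-smooth} with parameters $\gamma_\infty,\gamma_g$ if each $f(A;\cdot)$ is continuous on $[0,1]^L$ and differentiable on $(0,1)^L$, and at every $x\in(0,1)^L$:
\begin{enumerate}
\item $0\le\partial_jf(A;x)\le\gamma_\infty$ for $j\in A$, and $\partial_jf(A;x)=0$ for $j\notin A$;
\item $\sum_{j=1}^Lx_j(1-x_j)\left(\partial_jf(A;x)\right)^2\le\gamma_g^2$.
\end{enumerate}
\end{definition}

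The agent has access to an \emph{$(\alpha,\beta)$-approximation oracle}. On input $q$, and whatever happened before, the oracle returns with probability at least $\beta$ a batch $A$ such that $r(A;q)\ge\alpha\max_{A'}r(A';q)$. Otherwise, we say that it fails. With $r_{\max}=\max_Ar(A;p)$, the expected approximation regret is
\[
R(T)=\alpha\beta\,r_{\max}T-\sum_{t=1}^T\E\left[r(A_t;p)\right].
\]

Lastly, we fix some notation. Write $\bar M=\sum_iw_i$, and let $\Delta_A=\alpha r_{\max}-r(A;p)$ be the gap of a batch $A$. Let $J$ be the set of arms that belong to a batch with a positive gap. For $j\in J$, the smallest and largest positive gaps of batches containing $j$ are $\Delta_{j,\min}$ and $\Delta_{j,\max}$. We set $\Delta_{\max}=\max_{j\in J}\Delta_{j,\max}$, or $0$ if $J$ is empty. All logarithms are natural.

\section{Algorithm}

\begin{algorithm}[H]
\caption{BC-UCB \citep{merlis2019}}\label{alg}
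\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\IF{some arm has never been selected}
\STATE Let $A_t$ be a batch that contains such an arm
\ELSE
\STATE Let $A_t$ be the output of the oracle on the index $q(t)$ of \eqref{eq:index}
\ENDIF
\STATE Select $A_t$, and update the counts, means and variances of its arms
\ENDFOR
\end{algorithmic}
\end{algorithm}

We analyze BC-UCB (Algorithm \ref{alg}) without any modification. Its index is
\begin{equation}\label{eq:index}
q_{ij}(t)=\min\left\{1,\ \hat p_{ij}(t-1)+\rho_{ij}(t)\right\},\qquad
\rho_{ij}(t)=\sqrt{\frac{6\hat V_{ij}(t-1)\log t}{N_j(t-1)}}+\frac{9\log t}{N_j(t-1)} .
\end{equation}
Each initial round samples a new arm. Thus, on every round $t>L$, all counts $N_j(t-1)$ are positive and the oracle chooses the batch. We prove the following bound.

\begin{theorem}\label{thm:main}
Suppose that $r_1,\dots,r_M$ are monotonic Gini-smooth with parameters $\gamma_\infty,\gamma_g$. For every $T\ge1$, BC-UCB with an $(\alpha,\beta)$-approximation oracle satisfies
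\begin{equation}\label{eq:main}
R(T)\le\sum_{j\in J}\left[\frac{192\gamma_g^2\bar M^2\log(2eK)}{\Delta_{j,\min}}
+144\gamma_\infty\bar M\log\frac{2K\Delta_{j,\max}}{\Delta_{j,\min}}\right]\log T+(L+3M)\Delta_{\max}.
\end{equation}
In particular, for $K\ge2$,
\begin{align}
R(T)\le{}&\sum_{j\in J}\left[\frac{8640\gamma_g^2\bar M^2}{\Delta_{j,\min}}
+340\gamma_\infty\bar M\left(1+\log\frac{\Delta_{j,\max}}{\Delta_{j,\min}}\right)\right]
\left\lceil\frac{\log K}{1.61}\right\rceil^2\log T\nonumber\\
&+L\Delta_{\max}\left(1+M\frac{2\pi^2}{3}\right).\label{eq:original}
\end{align}
\end{theorem}

The same argument gives a bound that does not deteriorate when the gaps are small.

\begin{corollary}\label{cor:free}
Under the assumptions of Theorem \ref{thm:main}, for every $T\ge1$,
\[
R(T)\le28\gamma_g\bar M\sqrt{LT\log(2eK)\log T}+144\gamma_\infty\bar ML\log(2KT)\log T+(L+3M+1)\Delta_{\max}.
\]
\end{corollary}

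We derive the theorem in Section \ref{sec:proof} and the corollary in Appendix \ref{app:free}.

Inequality \eqref{eq:original} is the main theorem of \citet{merlis2019}, with its original constants. The condition $K\ge2$ is implicit in their statement. For $K=1$ the ceiling vanishes, and \eqref{eq:original} would assert bounded regret for ordinary Bernoulli bandits, contrary to the lower bound of \citet{lai1985}. Inequality \eqref{eq:main} is valid for $K=1$ as well.

\section{Proving the Regret Upper Bounds}\label{sec:proof}

Our first step is to put the confidence radius in a form that matches Definition \ref{def:gini}. Since $Y^2\le Y$ on $[0,1]$, we always have $\hat V_{ij}\le\hat p_{ij}(1-\hat p_{ij})$. Omitting the time indices, it follows that on every round $L<t\le T$,
\begin{equation}\label{eq:radius}
\rho_{ij}\le u_j\sqrt{\hat p_{ij}(1-\hat p_{ij})}+v_j,
\qquad\text{where}\quad u_j=\sqrt{\frac{6\log T}{N_j}},\quad v_j=\frac{9\log T}{N_j}.
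\end{equation}
The next lemma shows that a perturbation of this size, in any direction, has little effect on a Gini-smooth function. It follows from the mean value theorem (Appendix \ref{app:sens}).

\begin{lemma}\label{lem:sens}
Let $f$ be monotonic Gini-smooth, and let $u_j\ge0$ and $v_j>0$ for $j\in[L]$. If $x,y\in[0,1]^L$ satisfy $|x_j-y_j|\le u_j\sqrt{x_j(1-x_j)}+v_j$ for all $j$, then for every $A\in\A$,
\[
|f(A;x)-f(A;y)|\le2\gamma_g\sqrt{\sum_{j\in A}u_j^2}+2\gamma_\infty\sum_{j\in A}v_j .
\]
\end{lemma}

The index $q$ is always within $\rho$ of $\hat p$, and with high probability so is $p$. We can therefore apply Lemma \ref{lem:sens} to both of them, with $\hat p$ as the center. The usual optimism argument then gives the following decomposition (Appendix \ref{app:decomp}).

\begin{lemma}\label{lem:decomp}
Define
\[
a=\gamma_g\bar M\sqrt{96\log T},\qquad b=36\gamma_\infty\bar M\log T,\qquad h_t=\sum_{j\in A_t}\frac1{N_j(t-1)},
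\]
and let $\T$ be the set of rounds $L<t\le T$ on which $0<\Delta_{A_t}\le a\sqrt{h_t}+bh_t$. Then
\[
R(T)\le\E\left[\sum_{t\in\T}\Delta_{A_t}\right]+(L+3M)\Delta_{\max}.
\]
\end{lemma}

It remains to sum the gaps over $\T$. This step is deterministic, and only uses the fact that the count of an arm grows whenever the arm is selected (Appendix \ref{app:count}).

\begin{lemma}\label{lem:count}
Let $\T'\subseteq\T$, and let $0<\delta_j\le D_j$ for $j\in J$. Suppose that $\delta_j\le\Delta_{A_t}\le D_j$ whenever $t\in\T'$ and $j\in A_t$. Then
\[
\sum_{t\in\T'}\Delta_{A_t}\le\sum_{j\in J}\left[\frac{2a^2\log(2eK)}{\delta_j}+4b\log\frac{2KD_j}{\delta_j}\right].
\]
\end{lemma}

Lemma \ref{lem:decomp} and Lemma \ref{lem:count}, with $\T'=\T$, $\delta_j=\Delta_{j,\min}$ and $D_j=\Delta_{j,\max}$, give exactly \eqref{eq:main}. To deduce \eqref{eq:original}, let $\kappa=\lceil\log K/1.61\rceil$. For $K\ge2$ we have $\kappa\ge1$, so $\log(2K)\le0.7+1.61\kappa\le2.31\kappa$. Hence, for every $\lambda\ge0$,
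\[
192\log(2eK)\le636\kappa\le8640\kappa^2,\qquad
144\left(\log(2K)+\lambda\right)\le333\kappa(1+\lambda)\le340\kappa^2(1+\lambda).
\]
Taking $\lambda=\log(\Delta_{j,\max}/\Delta_{j,\min})$ and using $3\le2\pi^2L/3$ completes the proof of Theorem \ref{thm:main}.\hfill$\blacksquare$

\section{Summary}

We proved the regret bound of BC-UCB from three short lemmas, under the original assumptions and with smaller constants. Centering the analysis at the empirical mean removed the need for variance concentration, concavity replaced the change of variables, and an integral over levels replaced the classification of arms by their counts.

The proof of Lemma \ref{lem:count} works for any $a,b\ge0$ and any rule for selecting the batches, so it can be reused wherever gaps are bounded by $a\sqrt{h_t}+bh_t$. It is also the only place where $K$ enters the analysis. We have not addressed whether the remaining factor of $\log K$ is necessary for BC-UCB, or whether the analysis of probabilistically triggered arms can be shortened in the same way.

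\begin{thebibliography}{99}

\bibitem[Audibert et~al.(2009)]{audibert2009}
J.-Y. Audibert, R.~Munos, and C.~Szepesv\'ari.
Exploration--exploitation tradeoff using variance estimates in multi-armed bandits.
\emph{Theoretical Computer Science}, 410(19):1876--1902, 2009.

\bibitem[Chen et~al.(2013)]{chen2013}
W.~Chen, Y.~Wang, and Y.~Yuan.
Combinatorial multi-armed bandit: General framework and applications.
In \emph{ICML}, 2013.

\bibitem[Degenne and Perchet(2016)]{degenne2016}
R.~Degenne and V.~Perchet.
Combinatorial semi-bandit with known covariance.
In \emph{NeurIPS}, 2016. arXiv:1612.01859.

\bibitem[Kveton et~al.(2015)]{kveton2015}
B.~Kveton, Z.~Wen, A.~Ashkan, and C.~Szepesv\'ari.
Tight regret bounds for stochastic combinatorial semi-bandits.
In \emph{AISTATS}, 2015. arXiv:1410.0949.

\bibitem[Lai and Robbins(1985)]{lai1985}
T.~L. Lai and H.~Robbins.
Asymptotically efficient adaptive allocation rules.
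\emph{Advances in Applied Mathematics}, 6(1):4--22, 1985.

\bibitem[Liu et~al.(2022)]{liu2022}
X.~Liu, J.~Zuo, S.~Wang, C.~Joe-Wong, J.~C.~S. Lui, and W.~Chen.
Batch-size independent regret bounds for combinatorial semi-bandits with probabilistically triggered arms or independent arms.
In \emph{NeurIPS}, 2022. arXiv:2208.14837.

\bibitem[Liu et~al.(2023)]{liu2023}
X.~Liu, J.~Zuo, S.~Wang, J.~C.~S. Lui, M.~Hajiesmaili, A.~Wierman, and W.~Chen.
Contextual combinatorial bandits with probabilistically triggered arms.
In \emph{ICML}, 2023. arXiv:2303.17110.

\bibitem[Merlis and Mannor(2019)]{merlis2019}
N.~Merlis and S.~Mannor.
Batch-size independent regret bounds for the combinatorial multi-armed bandit problem.
In \emph{COLT}, 2019. arXiv:1905.03125.

\bibitem[Perrault et~al.(2020)]{perrault2020}
P.~Perrault, E.~Boursier, V.~Perchet, and M.~Valko.
Statistical efficiency of Thompson sampling for combinatorial semi-bandits.
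In \emph{NeurIPS}, 2020. arXiv:2006.06613.

\bibitem[Simchowitz and Jamieson(2019)]{simchowitz2019}
M.~Simchowitz and K.~Jamieson.
Non-asymptotic gap-dependent regret bounds for tabular MDPs.
In \emph{NeurIPS}, 2019.

\bibitem[Vial et~al.(2022)]{vial2022}
D.~Vial, S.~Sanghavi, S.~Shakkottai, and R.~Srikant.
Minimax regret for cascading bandits.
In \emph{NeurIPS}, 2022. arXiv:2203.12577.

\bibitem[Wang and Chen(2017)]{wang2017}
Q.~Wang and W.~Chen.
Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications.
In \emph{NeurIPS}, 2017. arXiv:1703.01610.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:sens}}\label{app:sens}

\begin{proof}
Fix $x$. Since $v_j>0$, the admissible points $y$ form a product of intervals of positive length, so by continuity we may assume that $y\in(0,1)^L$. Then $z(s)=s^2x+(1-s^2)y$ lies in $(0,1)^L$ for $0\le s<1$. By the mean value theorem for $s\mapsto f(A;z(s))$, there is an $s\in(0,1)$ such that, with $z=z(s)$,
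\[
f(A;x)-f(A;y)=2\sum_{j\in A}s\,(x_j-y_j)\,\partial_jf(A;z).
\]
The function $\xi\mapsto\xi(1-\xi)$ is concave and nonnegative on $[0,1]$, so $z_j(1-z_j)\ge s^2x_j(1-x_j)$. Hence $s|x_j-y_j|\le u_j\sqrt{z_j(1-z_j)}+v_j$, and
\[
|f(A;x)-f(A;y)|\le2\sum_{j\in A}u_j\sqrt{z_j(1-z_j)}\,\partial_jf(A;z)+2\sum_{j\in A}v_j\,\partial_jf(A;z).
\]
By Cauchy--Schwarz and Definition \ref{def:gini}, the first sum is at most $\gamma_g\big(\sum_{j\in A}u_j^2\big)^{1/2}$. The second is at most $\gamma_\infty\sum_{j\in A}v_j$.
\end{proof}

\section{Proof of Lemma \ref{lem:decomp}}\label{app:decomp}

\begin{proof}
Fix a round $L<t\le T$, and omit the time indices as in \eqref{eq:radius}. Let $\FE_t$ be the event that the oracle fails, and let $\HE_t$ be the event that $|\hat p_{ij}-p_{ij}|>\rho_{ij}$ for some $i,j$. The successive samples of each pair $(i,j)$ are i.i.d. Lemma \ref{lem:bernstein} with $x=3\log t$, and a union bound over $i$, $j$ and the fewer than $t$ possible values of $N_j$, give $\Pr(\HE_t)\le3ML/t^2$.

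Suppose that neither event occurs. Then $p\le q$ entrywise, so by monotonicity, $\alpha r_{\max}\le\alpha\max_Ar(A;q)\le r(A_t;q)$. Moreover, $p_{ij}$ and $q_{ij}$ are both within $\rho_{ij}$ of $\hat p_{ij}$. By \eqref{eq:radius}, Lemma \ref{lem:sens} applies to $r_i$ with $x=\hat p_i$, both for $y=q_i$ and for $y=p_i$. Thus,
\[
\Delta_{A_t}\le\sum_{i=1}^Mw_i\big(r_i(A_t;q_i)-r_i(A_t;p_i)\big)
\le4\bar M\left(\gamma_g\sqrt{6h_t\log T}+9\gamma_\infty h_t\log T\right)=a\sqrt{h_t}+bh_t,
\]
so either $t\in\T$ or $\Delta_{A_t}\le0$. Every gap is at most $\Delta_{\max}$, and also at most $\alpha r_{\max}$ because $r\ge0$. Therefore, whichever events occur,
\[
\Delta_{A_t}\le\Delta_{A_t}\Ind{t\in\T}+\Delta_{\max}\Ind{\HE_t}+\alpha r_{\max}\Ind{\FE_t}.
\]
We substitute this into $R(T)=\sum_{t=1}^T\big(\E[\Delta_{A_t}]-(1-\beta)\alpha r_{\max}\big)$. Since $\Pr(\FE_t)\le1-\beta$, the subtracted term pays for the oracle failures. The rounds $t\le L$ contribute at most $L\Delta_{\max}$, and the events $\HE_t$ contribute at most $3ML\Delta_{\max}\sum_{t>L}t^{-2}\le3M\Delta_{\max}$.
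\end{proof}

\section{Proof of Lemma \ref{lem:count}}\label{app:count}

\begin{proof}
Let $\psi(z)=a^2/z+2b$, which is nonincreasing for $z>0$. Fix $t\in\T'$, and write $\Delta=\Delta_{A_t}$ and $N_j=N_j(t-1)$. Since $a\sqrt{h_t}\le\frac\Delta2+\frac{a^2h_t}{2\Delta}$, the inequality that defines $\T$ gives $\Delta\le\sum_{j\in A_t}\psi(\Delta)/N_j$. This remains true when each summand is capped at $\Delta$, so
\[
\Delta\le\sum_{j\in A_t}\min\left\{\Delta,\frac{\psi(\Delta)}{N_j}\right\}
=\sum_{j\in A_t}\int_0^\Delta\Ind{N_j\le\frac{\psi(\Delta)}{z}}dz .
\]
Discarding the levels $z<\delta_j/(2K)$ from the $j$th integral costs at most $\Delta/(2K)$, and thus at most $\Delta/2$ in total. On the remaining levels we have $\max\{z,\delta_j\}\le\Delta\le D_j$. Hence,
\[
\frac{\Delta_{A_t}}2\le\sum_{j\in A_t}\int_{\delta_j/(2K)}^{D_j}\Ind{N_j(t-1)\le\frac{\psi(\max\{z,\delta_j\})}{z}}dz .
\]
Now sum over $t\in\T'$, noting that $A_t\subseteq J$. On the rounds with $j\in A_t$, the counts $N_j(t-1)$ are distinct positive integers, so for any $c\ge0$, at most $c$ of them are less than or equal to $c$. Therefore,
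\[
\frac12\sum_{t\in\T'}\Delta_{A_t}
\le\sum_{j\in J}\int_{\delta_j/(2K)}^{D_j}\left(\frac{a^2}{z\max\{z,\delta_j\}}+\frac{2b}{z}\right)dz
=\sum_{j\in J}\left[\frac{a^2\log(2K)}{\delta_j}+\frac{a^2}{\delta_j}-\frac{a^2}{D_j}+2b\log\frac{2KD_j}{\delta_j}\right].
\]
Dropping the negative term proves the lemma.
\end{proof}

\section{Proof of Corollary \ref{cor:free}}\label{app:free}

\begin{proof}
If $\Delta_{\max}=0$, then $\T$ is empty and Lemma \ref{lem:decomp} suffices. Otherwise, let $B=\sqrt{2a^2LT\log(2eK)}$ and $\delta=(B+\Delta_{\max})/T$. The rounds of $\T$ with a gap below $\delta$ contribute at most $T\delta=B+\Delta_{\max}$. Let $\T'$ consist of the other rounds of $\T$. If it is nonempty, then $\delta\le\Delta_{\max}$, and Lemma \ref{lem:count} with $\delta_j=\delta$ and $D_j=\Delta_{\max}$ gives
\[
\sum_{t\in\T'}\Delta_{A_t}\le\frac{B^2}{T\delta}+4bL\log\frac{2K\Delta_{\max}}{\delta}\le B+4bL\log(2KT).
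\]
By Lemma \ref{lem:decomp}, $R(T)\le2B+4bL\log(2KT)+(L+3M+1)\Delta_{\max}$. The claim follows from the values of $a$ and $b$, since $2\sqrt{192}<28$.
\end{proof}

\end{document}
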